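# Generalization Bounds for Multi-Pass Learning from the Mixing of the One-Pass Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove an information-theoretic generalization bound for arbitrary stochastic iterative algorithms that reuse their training data. It requires no injected noise, smoothness or convexity. We assume only that the same algorithm, when fed fresh data, forgets its state after reading $N$ samples. After $T$ iterations on $n$ samples, the generalization error is then
$$\mathcal O\big(N/n+T\sqrt{1+I}\,e^{-cn/N^2}\big),$$
where $I$ bounds the mutual information between an iterate and the dataset. Both $T$ and $I$ may therefore be exponentially large, whereas the classical bound $\sqrt{I/n}$ is vacuous once $I\ge n$. We show that the leading term and the exponent $n/N^2$ are optimal up to constants and that the result fails under random reshuffling. A simple change of the sampler extends the range of $N$ from about $\sqrt n$ to about $n$. For stochastic gradient Langevin dynamics, we also obtain a $1/n$ bound that does not deteriorate as the step size decreases and requires mixing only on fresh data.

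## 1 Introduction

Models are usually trained by passing many times over one dataset with stochastic gradient descent (SGD) or a related method. A basic question is whether such a method must eventually memorize its data. Much of the theory concerns stochastic gradient Langevin dynamics (SGLD), whose Gaussian noise makes the question tractable. Our aim is to find a condition that prevents memorization for a general algorithm.

Two lines of work address the question. *Information-theoretic analysis* [22, 25] bounds the generalization error by the mutual information (MI) between the output and the dataset, and then adds up the information released at each step [19, 24]. *Stability analysis* [10, 15, 21] follows the effect of replacing one sample. For non-convex losses, both approaches first gave bounds that grow with the number of iterations. Farghly and Rebeschini [8] and Zhu et al. [26] removed this growth from stability bounds. Futami and Fujisawa [9] addressed it for MI bounds.

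Three obstacles remain, and [9] lists the first two as open directions. First, the analysis is tied to the injected noise. Second, the MI can be forced to grow with the dimension [14], which makes it uninformative for large models. Third, these time-independent bounds rely on mixing for *every dataset*. Without noise, SGD on a fixed dataset generally does not mix in total variation at all.

In this paper, we replace that requirement by a condition on the *one-pass algorithm*, which uses the same update rule but receives a fresh mini-batch at every step. This is a single Markov chain, and it does not involve the training set. We show that if it mixes after reading $N$ samples, the multi-pass algorithm has generalization error $\mathcal O(N/n)$ as soon as
$$n\gtrsim N^2\log\big(nT(1+\mathrm{MI})\big)$$
(Theorem 3). Even an MI bound that is linear in time and dimension thus yields a $1/n$ rate. The main tool is an inequality showing that mixing on fresh data erases stored information at a geometric rate, although the data driving the erasure are the data that were stored (Lemma 1).

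A further contribution is to locate the limits of this principle. Algorithms that mix on fresh data can memorize if they are given exponential time or exponential memory, if $N$ reaches $\sqrt n$, or if the data are reshuffled in each epoch (Theorem 4). We remove the $\sqrt n$ barrier by spacing out repeated samples (Theorem 5). Finally, we give applications to SGD and a bound for SGLD at small step sizes (Section 4).

## 2 Preliminaries

### 2.1 Problem settings and iterative algorithms

Let $\mathcal Z$ and $\mathcal W$ be standard Borel spaces, and let $S=(Z_1,\dots,Z_n)\sim\mu^n$. Total variation distance $\mathrm{TV}$ takes values in $[0,1]$. The letters $c$ and $C$ denote positive universal constants.

An *iterative algorithm* starts from $W_0$, independent of $S$, and performs
$$W_{t+1}\sim K_t(W_t,Z_{B_t};\,\cdot\,).\tag{1}$$
Here the $K_t$ are arbitrary Markov kernels. Unless stated otherwise, the mini-batches $B_t$ are independent uniform $k$-tuples of distinct indices in $[n]$. The state may include momenta or preconditioners, and the dependence on $t$ allows cyclic step sizes.

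The *one-pass algorithm* $(\bar W_t)$ has the same initial law and the kernels
$$\bar K_t(w,\cdot)=\int K_t(w,y;\cdot)\,\mathrm d\mu^k(y).$$
We write $\bar K_{t,t'}$ for its transition kernel from time $t$ to time $t'$.

The main example is
$$W_{t+1}=W_t-\eta\nabla F(W_t,B_t)+\sigma\xi_t,\qquad F(w,B)=\frac1k\sum_{i\in B}f(w,Z_i),\tag{2}$$
in $\mathbb R^d$, with i.i.d. noise $\xi_t$. This is SGD if $\sigma=0$. It is SGLD if $\xi_t$ is standard Gaussian and $\sigma^2=2\eta/\beta$.

### 2.2 Expected generalization error and existing bounds

For a test loss $l:\mathcal W\times\mathcal Z\to[0,1]$, which may differ from $f$, set
$$\mathrm{gen}_T=\mathbb E\Big[\int l(W_T,z)\,\mathrm d\mu(z)-\frac1n\sum_{i=1}^nl(W_T,Z_i)\Big].$$
Let $U$ be an independent uniform index in $[n]$. The largest value of $|\mathrm{gen}_T|$ over all such losses is
$$\Delta_T=\mathrm{TV}(P_{W_T,Z_U},\,P_{W_T}\otimes\mu).$$
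We state our bounds for $\Delta_T$. The next two results are recalled only for comparison.

**Theorem 1** (Russo and Zou [22]; Xu and Raginsky [25]). *We have $\Delta_T\le\sqrt{I(W_T;S)/(2n)}$.*

**Assumption 1** (Smoothness). For every $z$, the gradient $\nabla f(\cdot,z)$ is $M$-Lipschitz.

**Assumption 2** (Dissipativity). There are $m,b>0$ such that $\nabla f(w,z)\cdot w\ge m\|w\|^2-b$ for all $w,z$.

**Theorem 2** (Futami and Fujisawa [9]). *Under Assumptions 1 and 2, SGLD with Gaussian initialization, $\beta\ge2/m$ and sufficiently small $\eta$ satisfies $|\mathrm{gen}_T|=\mathcal O(\sqrt{(\eta T\wedge1)/n})$.*

The hidden constant depends on $M,m,b,d,\beta$ and the initial variance. It involves a logarithmic Sobolev constant valid for all datasets, whose general estimate is exponential in $d$ and $\beta$ [21].

## 3 Generalization error bound for arbitrary iterative algorithms

We state the bound in Section 3.1 and outline its proof in Section 3.2. Sections 3.3 and 3.4 discuss its optimality and the role of the sampler.

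### 3.1 Main result

The following is the only assumption of the main theorem.

**Assumption 3** (One-pass mixing). There is $\tau\in\mathbb N$ such that, for all $t,w,w'$,
$$\mathrm{TV}\big(\bar K_{t,t+\tau}(w,\cdot),\bar K_{t,t+\tau}(w',\cdot)\big)\le1/2.$$

Let $N=k\tau$ be the number of samples read in one mixing time, and let $I_T=\max_{t\le T}I(W_t;S)$.

**Theorem 3.** *Suppose that Assumption 3 holds. For every $T\in\mathbb N$,*
$$\Delta_T\le C\Big(\frac Nn+\mathcal E_T\Big),\qquad \mathrm{TV}(P_{W_T},P_{\bar W_T})\le C\Big(\frac{N^2}n+\mathcal E_T\Big),\tag{3}$$
*where*
$$\mathcal E_T=T\sqrt{1+I_T}\;e^{-cn/N^2}.$$
*If $\mathcal W$ is finite and $\log|\mathcal W|\le cn/N$, the factor $T$ can be omitted from $\mathcal E_T$.*

In particular,
$$n\ge CN^2\log\big(nT(1+I_T)\big)\quad\Longrightarrow\quad\Delta_T\le CN/n.\tag{4}$$
For example, suppose that $N\le n^{1/4}$. The algorithm may then run for $e^{c\sqrt n}$ steps and use $e^{c\sqrt n}$ bits of memory, far more than is needed to store the dataset.

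The second inequality in (3) also controls the excess risk. Under the condition in (4), the expected test risk is within $CN^2/n$ of the risk obtained from an unlimited supply of fresh data.

### 3.2 Proof outline of Theorem 3

The difficulty is that, after one epoch, the state and the next mini-batch are dependent. Assumption 3 then says nothing directly about the next step.

Group the steps into *blocks*, each reading $q$ samples. Call a block kernel $\mathsf K$ *resetting* if $\int\mathsf K(x,y;\cdot)\,\mathrm d\mu^q(y)$ does not depend on $x$. Such a block mixes perfectly on fresh data. The next lemma describes its effect on reused data.

**Lemma 1** (Erasure of information). *Let $X_0$ be jointly distributed with $S\sim\mu^n$. Fix $D\subset[n]$ and $r\in\mathbb N$ with $n-|D|\ge r\ell q$. Run $\ell$ blocks from $X_0$, obtaining $X_1,\dots,X_\ell$. Each of the $\ell q$ reading positions either uses a prescribed index in $D$ or is* free*. The indices at free positions are drawn without replacement from $[n]\setminus D$, independently of $(X_0,S)$.*

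*Suppose that $g$ of the blocks are resetting and have only free positions. Let $P$ be the law of this experiment, and let $Q$ be its law when $X_0$ is replaced by an independent copy. Then*
$$\mathrm{KL}(P_{X_\ell,Z_D}\,|\,Q_{X_\ell,Z_D})\le r^{-g}I(X_0;S).$$

To see why, let $a(u)$ be the information that the state carries about $u$ random unread samples. After a resetting block, this information is at most the previous *increment* $a(u+q)-a(u)$. Since $a$ is convex, the increment is at most $a(u+rq)/r$. Every resetting block therefore gains a factor $r$, at the price of considering $rq$ more samples.

The rest of the proof has three steps. First, we couple each true block to a resetting block and *flag* it when the coupling fails. Second, we work with windows of $\ell\asymp n/N^2$ blocks, in which few blocks share a sample. Lemma 1 shows that a window with few flags is followed by another such window, except with exponentially small probability. Third, an inclusion–exclusion argument lets us restart the last window from a state independent of $S$. The restarted run can be analyzed directly. Complete proofs are in Appendices A and B.

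### 3.3 Optimality of the bound

**Theorem 4.** *For all sufficiently large $n$, there are data distributions and algorithms with $k=1$ that satisfy Assumption 3 and have the following properties.*

*(a) For any $N\le n$: $\tau=N$, $\log|\mathcal W|=\mathcal O(n\log n)$, and $\Delta_T\ge N/(4n)$ for all $T\ge N$.*

*(b) For any even $N$ with $40\log n\le N\le n$: $\tau=2N$, $\log|\mathcal W|=\mathcal O(n\log n)$, and $\Delta_T\ge1/2$ for all $T\ge13n^2e^{14n/N^2}$.*

*(c) $\tau=1$, $\log|\mathcal W|\le e^{2n}$, and $\Delta_T\ge1/2$ at $T=\lceil3n\log n\rceil$.*

*(d) $\tau=1$, $\log|\mathcal W|\le n^2$, and $\Delta_{2n}\ge1/3$ if the samples are instead read exactly once per epoch, in any order.*

Part (a) matches the leading term of (3). Part (b) shows that the dependence on $T$ cannot be removed and that the exponent $n/N^2$ is correct up to a constant. In particular, at $N\asymp\sqrt n$, memorization takes only polynomial time.

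Part (c) shows that the information term is needed even for perfectly mixing algorithms. For bounded $N$, it also shows that $e^{\Theta(n)}$ is the correct information threshold. Part (d) shows that Theorem 3 is false under random reshuffling. The constructions are in Appendix C.

### 3.4 Mixing within one epoch under spaced sampling

The barrier at $\sqrt n$ comes from samples that recur within one mixing time. It disappears if we prevent such recurrences. In *spaced sampling*, training is divided into rounds. Each round draws its indices uniformly without replacement from those not used in the preceding round.

With this sampler, mixing from typical states suffices. Define
$$\varepsilon(J)=\sup_t\mathrm{TV}\big(P_{\bar W_t,\bar W_{t+J}},\,P_{\bar W_t}\otimes P_{\bar W_{t+J}}\big),\qquad I_T'=\max_{t\le T}I(W_t;S\mid B_0,\dots,B_{t-1}).$$

**Theorem 5.** *Run any algorithm (1) with spaced sampling and rounds of $\ell J$ steps, where $5k\ell J\le n$. Put $\mathcal E_T'=T\big(\varepsilon(J)+\sqrt{2^{-\ell}I_T'}\big)$. Then*
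$$\Delta_T\le\frac{2kJ}n+3\mathcal E_T',\qquad \mathrm{TV}(P_{W_T},P_{\bar W_T})\le\mathcal E_T'.$$

The proof is in Appendix D. Under Assumption 3, we have $\varepsilon(J)\le2^{-\lfloor J/\tau\rfloor}$. We can then achieve $\Delta_T\le CN\log(nT)/n$ whenever
$$n\ge CN\log(nT)\log\big(nT(1+I_T')\big).$$
Up to logarithms, it is enough that the one-pass algorithm mixes within one epoch.

## 4 Generalization analysis for SGD and SGLD

All results in this section are proved in Appendix E.

### 4.1 SGD with no noise or with arbitrarily small noise

Since only the logarithm of the MI matters, the randomness of the initialization is enough to control it.

**Corollary 1.** *Consider (2) with $\sigma=0$ under Assumptions 1 and 2. Let $\eta\le m/(2M^2)$, and let $W_0$ be uniform on the centered ball of radius $s$. The iterates stay in the ball of radius $R=s\vee\sqrt{3b/m}$, and*
$$I_T\le I_T'\le d\big(T+\log(R/s)\big).$$
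*If Assumption 3 holds on this ball and $n\ge CN^2\log\big(ndT\log(eR/s)\big)$, then $\Delta_T\le CN/n$.*

Mixing in total variation is compatible with $d\gg n$. For instance, a product of $d$ independent chains with mixing time $\tau_0$ has $\tau\le\tau_0\lceil\log_22d\rceil$. With a very small amount of noise, mixing in the Wasserstein distance $\mathsf W_1$ is also sufficient.

**Corollary 2.** *Consider (2), followed at each step by projection onto the centered ball of radius $R$ and started in that ball. Suppose that Assumption 1 holds, $\eta M\le1$, and $\eta\|\nabla f\|\le R$ on the ball. Let $0<\sigma\le R$, and let $\xi_t$ have independent centered Gaussian, Laplace or uniform coordinates of variance one. Assume that, for some $\tau_1\in\mathbb N$ and all $j,w,w'$,*
$$\mathsf W_1\big(\bar K_{0,j\tau_1}(w,\cdot),\bar K_{0,j\tau_1}(w',\cdot)\big)\le2^{1-j}R.\tag{5}$$
*Put $N_1=k\tau_1\log(2dR/\sigma)$. If $n\ge CN_1^2\log(ndT)$, then $\Delta_T\le CN_1/n$.*

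*If the population risk $\mathbb Ef(\cdot,Z)$ is $\lambda$-strongly convex and $\eta\le\lambda/M^2$, then (5) holds with $\tau_1=\lceil2/(\eta\lambda)\rceil$.*

This covers the Laplace and uniform noise asked about in [9], with logarithmic dependence on both $d$ and $1/\sigma$. In the last statement, neither the individual losses nor the empirical risk need be convex.

### 4.2 SGLD with a small step size

The number $N$ typically grows like $1/\eta$. For SGLD, however, a small step reveals little about its mini-batch. A separate argument uses this fact to remove the inverse step size.

**Theorem 6.** *Consider SGLD with any batch size. Suppose that $\|\nabla f(w,z)-\nabla f(w,z')\|\le G$ for all $w,z,z'$. Let $J\in\mathbb N$ and $p\ge2$ satisfy $p^2\beta\eta G^2(1\vee J/n)\le c$. Then*
$$\Delta_T\le\frac{CG\sqrt{\beta\eta(T\wedge J)}}n+C\Big\lceil\frac TJ\Big\rceil\Big(\varepsilon(J)+(2/3)^p\Big).$$

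The first term has the form of the stability bound of Mou et al. [15], with the training time replaced by the one-pass mixing time. The right-hand side depends on the step size only through the continuous times $\eta T$ and $\eta J$ and the coefficient $\varepsilon(J)$. Here one mixing time may span arbitrarily many epochs.

## 5 Related studies and discussion

**Bounds for long training runs.** Table 1 compares the hypotheses of several bounds.

| Study | Algorithm | Mixing is needed for | Order of the bound |
|---|---|---|---|
| Xu and Raginsky [25] | Any | Nothing | $\sqrt{I(W_T;S)/n}$ |
| Mou et al. [15] | SGLD | Nothing | $\sqrt{\beta\eta T}/n$ |
| Farghly and Rebeschini [8] | SGLD | Every dataset | $(\eta T\wedge1)(\eta^{-1/2}/n+\sqrt\eta)$ |
| Futami and Fujisawa [9] | SGLD | Every dataset | $\sqrt{(\eta T\wedge1)/n}$ |
| Zhu et al. [26] | SGD with noise of positive density | Every dataset | $1/n$ |
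| Harel et al. [11] | Langevin diffusion | Nothing | $\sqrt{(\beta+\log n)/n}$ |
| Theorem 3 | Any | The one-pass chain | $N/n+\mathcal E_T$ |
| Theorem 6 | SGLD | The one-pass chain | $\sqrt{\beta\eta J}/n$ plus a remainder |

*Table 1: Generalization bounds for non-convex learning. Problem-dependent constants are suppressed. Those in Theorem 3 are universal.*

Dadi and Cevher [6] also obtain time-independent information bounds for SGLD, using isoperimetry. The argument of [11] applies to any Markov process with a suitable Gibbs stationary law, which a general update rule does not have. Without injected noise, the non-convex bound of [26] does not vanish as $n\to\infty$, and the bounds of Neu et al. [17] accumulate along the trajectory. Chandramoorthy et al. [4] relate generalization to mixing rates of dataset-dependent operators on loss values. To our knowledge, no earlier bound for general iterative algorithms assumes mixing only on fresh data.

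Nakkiran et al. [16] observed experimentally that multi-pass and one-pass training can have similar test errors. Theorems 3 and 5 give sufficient conditions for this. Some condition is necessary even for non-smooth convex losses, where additional passes can cause rapid overfitting [23].

**Information about reused samples.** Superadditivity of information over independent samples is classical and underlies individual-sample bounds [3]. Related ideas allow randomness to be recycled in computations with small memory [18], and samples to be reused in adaptive data analysis [2]. In those results, the stored or released information is subject to a polynomial budget. Lemma 1 uses mixing to tolerate an exponential amount.

Our recursion over subset sizes is analogous to Lacker's entropy hierarchy for propagation of chaos [13]. Replacing a mixing block by an independent one is the coupling idea of Berbee [1]. The density estimate in Corollary 1 is a crude form of the volume argument in [5]. The truncation in the proof of Theorem 6 is related to approximate max-information [7].

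## 6 Limitations and future work

Our bounds assume one-pass mixing, which can be exponentially slow on a non-convex landscape. They concern bounded test losses, and we have not optimized the large universal constants. Theorem 6 assumes bounded gradient differences, so it does not cover every loss allowed in [9].

Except for small finite state spaces, the bounds are not independent of $T$ in the literal sense. Theorem 4 shows that this is unavoidable under Assumption 3, but its examples are not gradient methods. It remains open whether smoothness lets SGD pass the $\sqrt n$ barrier with independent mini-batches, or tolerate random reshuffling.

## References

[1] H. Berbee. *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, 1979.

[2] G. Blanc. Subsampling suffices for adaptive data analysis. *STOC*, 2023.

[3] Y. Bu, S. Zou, and V. V. Veeravalli. Tightening mutual information-based bounds on generalization error. *IEEE J. Sel. Areas Inf. Theory*, 2020.

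[4] N. Chandramoorthy, A. Loukas, K. Gatmiry, and S. Jegelka. On the generalization of learning algorithms that do not converge. arXiv:2208.07951, 2022.

[5] E. Clerico, T. Farghly, G. Deligiannidis, B. Guedj, and A. Doucet. Generalisation under gradient descent via deterministic PAC-Bayes. *ALT*, 2025.

[6] L. Dadi and V. Cevher. Generalization of noisy SGD in unbounded non-convex settings. *ICML*, 2025.

[7] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

[8] T. Farghly and P. Rebeschini. Time-independent generalization bounds for SGLD in non-convex settings. *NeurIPS*, 2021.

[9] F. Futami and M. Fujisawa. Time-independent information-theoretic generalization bounds for SGLD. *NeurIPS*, 2023. arXiv:2311.01046.

[10] M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

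[11] I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, and D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. *NeurIPS*, 2025.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[13] D. Lacker. Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. *Probab. Math. Phys.*, 2023.

[14] R. Livni. Information theoretic lower bounds for information theoretic upper bounds. arXiv:2302.04925, 2023.

[15] W. Mou, L. Wang, X. Zhai, and K. Zheng. Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints. *COLT*, 2018.

[16] P. Nakkiran, B. Neyshabur, and H. Sedghi. The deep bootstrap framework: Good online learners are good offline generalizers. *ICLR*, 2021.

[17] G. Neu, G. K. Dziugaite, M. Haghifam, and D. M. Roy. Information-theoretic generalization bounds for stochastic gradient descent. *COLT*, 2021.

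[18] N. Nisan and D. Zuckerman. Randomness is linear in space. *J. Comput. System Sci.*, 1996.

[19] A. Pensia, V. Jog, and P.-L. Loh. Generalization error bounds for noisy, iterative algorithms. *ISIT*, 2018.

[20] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[21] M. Raginsky, A. Rakhlin, and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis. *COLT*, 2017.

[22] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

[23] S. Vansover-Hager, T. Koren, and R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.

[24] H. Wang, R. Gao, and F. P. Calmon. Generalization bounds for noisy iterative algorithms using properties of additive noise channels. *JMLR*, 2023.

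[25] A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

[26] L. Zhu, M. Gürbüzbalaban, A. Raj, and U. Şimşekli. Uniform-in-time Wasserstein stability bounds for (noisy) stochastic gradient descent. arXiv:2305.12056, 2023.

## Appendix A. Proof of Lemma 1

Assume that $I(X_0;S)<\infty$. List the samples outside $D$ in an independent uniformly random order as $Y_1,\dots,Y_{n'}$, and let the free positions read this list from left to right. Let $n_j\le jq$ be the number read by the end of block $j$.

For $0\le u\le n'-n_j$, put $Y^{j,u}=(Y_{n_j+1},\dots,Y_{n_j+u})$ and define
$$a_j(u)=I(X_j;Y^{j,u}\mid Z_D),\qquad \kappa_j(u)=\mathrm{KL}\big(P_{X_j,Z_D,Y^{j,u}}\,\big|\,Q_{X_j,Z_D}\otimes\mu^u\big).$$
The MI is computed under $P$. The second argument of the KL divergence is the law of $(X_j,Z_D,Y^{j,u})$ under $Q$. The chain rule and data processing show that $\kappa_j$ is nondecreasing and that
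$$a_j(u)\le\kappa_j(u),\qquad \kappa_0(u)\le I(X_0;S),\qquad \kappa_j(u)\le\kappa_{j-1}(u+n_j-n_{j-1}).\tag{6}$$
In particular, all these quantities are finite.

The unread samples are i.i.d. and independent of $Z_D$. Their joint law with $(X_j,Z_D)$ is unchanged when they are permuted. Hence
$$a_j(u+1)-a_j(u)=I(Y_{n'};X_j,Z_D,Y^{j,u}).$$
The right-hand side is nondecreasing in $u$, so $a_j$ is convex.

Now suppose that block $j$ is resetting, with output law $\pi_j$ on fresh data, and that all its positions are free. Denote its samples by $y_j$. If $y_j$ is replaced by an independent draw from $\mu^q$, then $(X_j,Z_D,Y^{j,u})$ has law $\pi_j\otimes\mu^{|D|}\otimes\mu^u$. This is also its law under $Q$. Data processing gives
$$\kappa_j(u)\le I(y_j;X_{j-1},Z_D,Y^{j,u})=a_{j-1}(u+q)-a_{j-1}(u),$$
where the equality uses independence of the samples and exchangeability. By convexity and (6),
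$$\kappa_j(u)\le\frac{a_{j-1}(u+rq)-a_{j-1}(u)}r\le\frac{\kappa_{j-1}(u+rq)}r.\tag{7}$$

Take $u_j=(\ell-j)rq$. These values are admissible because $u_j+n_j\le r\ell q\le n'$. Every block satisfies $\kappa_j(u_j)\le\kappa_{j-1}(u_{j-1})$ by (6), and $g$ blocks gain a further factor $1/r$ by (7). Thus $\kappa_\ell(0)\le r^{-g}I(X_0;S)$. ∎

## Appendix B. Proof of Theorem 3

### B.1 Blocks, windows and repeated indices

Put $\theta=1/40$. A *block* consists of $22\tau$ steps and reads $q=22N$ samples. By Assumption 3, its one-pass kernel contracts total variation by the factor $2^{-22}\le\theta^4$.

A *window* consists of $\ell=\lfloor c_0n/q^2\rfloor$ blocks, where $c_0$ is a sufficiently small universal constant. We take $c=c_0/22^2$. If $\ell=0$, then $\mathcal E_T\ge1/e$ even without the factor $T$, and there is nothing to prove.

Prepend dummy steps that ignore their input and return a new draw from $P_{W_0}$. This preserves Assumption 3, the bound $I_T$, and the law of $(W_T,S)$. We may thus assume that the run consists of one dummy window followed by at most $T$ further windows. We also draw the indices for one extra window after the end, and let $U$ be the first of them.

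Consider the sequence of $v\le n$ indices read by some consecutive blocks. A position is a *repeat* if its index occurs earlier in this sequence. Conditionally on the earlier positions, this has probability at most $v/n$. The number $\rho$ of repeats among any $v'$ prescribed positions therefore satisfies
$$\mathbb E\lambda^\rho\le\exp\big((\lambda-1)vv'/n\big)\qquad(\lambda\ge1).\tag{8}$$

A block is *clean* if each of its indices occurs only once in the sequence. We use two observations.

- Among the last $g$ blocks, the number that are not clean is at most twice the number of repeats in those blocks.
- Suppose that the starting state is independent of $S$ and of the indices. Condition on the indices and on all samples except those read by some collection of clean blocks. The run is then a Markov chain in which these blocks act on fresh data.

Apply (8) to two consecutive windows, with $\lambda=(e/\theta)^8$ and $4\lambda c_0\le1$. Markov's inequality gives
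$$\mathbb P(\text{more than }\ell/4\text{ of the }2\ell\text{ blocks are not clean})\le\lambda^{-\ell/8}e^{4\lambda c_0\ell}\le\theta^\ell.\tag{9}$$

### B.2 One window from a data-independent state

**Lemma 2.** *Run one window from a state independent of $S$ and of the indices. The output $X$ satisfies*
$$\mathrm{TV}(P_{X,Z_U},P_X\otimes\mu)\le4q/n.$$
*Moreover, $P_X$ is within $Cq^2/n$ in total variation of the one-pass output from the same initial law.*

*Proof.* Let $X'$ be the output when $Z_U$ is replaced in the dataset by an independent sample. Then $(X',Z_U)$ has law $P_X\otimes\mu$. Condition on the indices and on $U$. If $U$ is never read, the two conditional laws agree.

Otherwise, suppose that exactly $g$ blocks follow the last block containing $U$, and let $\rho_g$ count the repeats in these $g$ blocks. Condition on all samples except those read by the clean blocks among them. Both runs use the same kernels in the last $g$ blocks, and each clean block contracts total variation by a factor of at most $1/2$. The conditional distance is therefore at most $2^{-g}4^{\rho_g}$.

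Given the indices, $U$ belongs to a specified block with probability at most $q/n$. By (8), the total distance is at most
$$\frac qn\sum_{g=0}^{\ell-1}2^{-g}e^{3c_0g}\le\frac qn\sum_{g\ge0}(3/4)^g=\frac{4q}n.$$

For the second claim, let $\nu_g$ be the output law when the last $g$ blocks read $S$ and all earlier blocks read fresh data. Let $\rho$ count the repeats in the sequence formed by the last $g$ blocks alone. Given these indices, the laws defining $\nu_g$ and $\nu_{g-1}$ agree if $\rho=0$. Otherwise, the preceding argument bounds their distance by $2^{1-g}4^\rho$. Since $4^\rho\mathbf 1_{\rho\ge1}\le\frac43(4^\rho-1)$, (8) gives
$$\mathrm{TV}(\nu_g,\nu_{g-1})\le\tfrac43\,2^{1-g}\big(e^{3g^2q^2/n}-1\big)\le8g^2(3/4)^gq^2/n.$$
Summing over $1\le g\le\ell$ proves the claim. ∎

### B.3 Flags and hybrid runs

Let $\mathsf K_j$ be the kernel of block $j$, and let $\bar{\mathsf K}_j$ be its one-pass kernel. Fix a state $x_*$ and set $\pi_j=\bar{\mathsf K}_j(x_*,\cdot)$.

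When the block moves from $x$ to $x'$, generate a second output $\tilde x$ as follows. Set $\tilde x=x'$ with probability
$$\frac{\mathrm d(\bar{\mathsf K}_j(x,\cdot)\wedge\pi_j)}{\mathrm d\bar{\mathsf K}_j(x,\cdot)}(x').$$
Otherwise, draw $\tilde x$ from the normalization of $\pi_j-\bar{\mathsf K}_j(x,\cdot)\wedge\pi_j$ and call the block *flagged*. We use a jointly measurable $[0,1]$-valued version of the derivative, equal to one whenever $\bar{\mathsf K}_j(x,\cdot)=\pi_j$.

This is the usual maximal coupling. The kernel $\tilde{\mathsf K}_j$ that returns $\tilde x$ is resetting. On fresh data, the probability of a flag is at most $\theta^4$ from every state.

For a set $H$ of blocks in a window, the *hybrid run* $H$ continues from $\tilde x$ in the blocks of $H$ and from $x'$ in the others. Let $P^H$ denote this run started from the true state at the beginning of the window. Let $Q^H$ denote it started from an independent copy of that state. The true run is $P^\emptyset$.

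**Lemma 3.** *Let $|H|\ge\ell/2$. Let $\phi\in[0,1]$ be computed from the final state of the window, the samples read by the next window, and independent randomness. Then*
$$|\mathbb E_{P^H}\phi-\mathbb E_{Q^H}\phi|\le(1+\sqrt{I_T})\,\theta^\ell.$$

*Proof.* Reveal all indices of the next window. In the current window, reveal the positions whose indices occur more than once in the two windows, together with those indices. Let $D$ be the set of revealed indices, so that $|D|\le2\ell q$.

The law of the index sequence is invariant under permutations of $[n]$. Conditionally on the revealed information, the remaining positions are therefore free in the sense of Lemma 1. This information also determines which blocks are clean. Outside the event in (9), at least $\ell/4$ blocks of $H$ have only free positions.

Take $r=\theta^{-8}$. For small $c_0$, we have $n-|D|\ge r\ell q$. Lemma 1 and Pinsker's inequality bound the conditional difference of expectations by $\sqrt{r^{-\ell/4}I_T}=\theta^\ell\sqrt{I_T}$. Adding (9) proves the lemma. ∎

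For a set $A$ of blocks in one window, let $\mathcal F_A$ be the event that all of them are flagged. Suppose that $|A|>\ell/2$. Consider any hybrid run started independently of $S$, at the beginning of this window or the preceding one. Outside the event in (9), $A$ contains at least $\ell/4$ clean blocks. Hence, for such a run,
$$\mathbb P(\mathcal F_A)\le\theta^\ell+(\theta^4)^{\ell/4}=2\theta^\ell.\tag{10}$$

Put $\delta=(3+\sqrt{I_T})\theta^\ell$. Call a window of the true run *good* if at least $\ell/2$ of its blocks are unflagged. Run a window according to the true algorithm, and run the next window according to any hybrid. For a set $A$ in the second window with $|A|>\ell/2$, we claim that
$$\mathbb P(\text{the first window is good and }\mathcal F_A\text{ occurs})\le2^\ell\delta.\tag{11}$$

Indeed, on the event that the set of unflagged blocks in the first window equals $H$, the true run coincides with the hybrid run $H$. For $|H|\ge\ell/2$, Lemma 3 and (10) show that this hybrid is followed by $\mathcal F_A$ with probability at most $\delta$. Summing over $H$ proves (11).

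Summing (11) over $A$, the probability that a given window is good and the next is not is at most $4^\ell\delta$. The dummy window has no flags. By a union bound over the first failure, the penultimate window is good except with probability $(T-1)4^\ell\delta$. Applying (11) once more, we obtain for the last window
$$P^H(\mathcal F_A)\le T4^\ell\delta\qquad\text{for all }H\text{ and all }|A|>\ell/2.\tag{12}$$

### B.4 Finalizing the proof

Fix the samples read in the last window, and write $\mathsf E_j=\mathsf K_j-\tilde{\mathsf K}_j$. Expand the ordered product
$$\mathsf K_1\cdots\mathsf K_\ell=(\tilde{\mathsf K}_1+\mathsf E_1)\cdots(\tilde{\mathsf K}_\ell+\mathsf E_\ell).$$
Index a term by the set $A$ of blocks in which it uses $\mathsf E_j$. This term is a signed sum of the hybrid runs $H\supseteq A^c$. Because the two outputs of an unflagged block agree, the signed sum is unchanged if each of its runs is restricted to $\mathcal F_A$.

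Let $\chi_A=1$ if $|A|\le\ell/2$, and let $\chi_A=\mathbf 1_{\mathcal F_A}$ otherwise. For any $[0,1]$-valued function $\phi$ of the final state and $Z_U$, we obtain
$$\mathbb E_{P^\emptyset}\phi=\sum_A\sum_{H\supseteq A^c}(-1)^{|A\cap H|}\,\mathbb E_{P^H}[\phi\chi_A].\tag{13}$$
The same identity holds for $Q$. Each side has $3^\ell$ terms.

If $|A|\le\ell/2$, then $|H|\ge\ell/2$, and the corresponding terms differ by at most $\delta$ by Lemma 3. Otherwise, both terms lie in $[0,T4^\ell\delta]$ by (10) and (12). Since $12\theta<1/e$,
$$\mathrm{TV}(P_{W_T,Z_U},Q^\emptyset_{W_T,Z_U})\le T12^\ell\delta\le T(3+\sqrt{I_T})e^{-\ell}\le C\mathcal E_T.$$

Lemma 2 applies to $Q^\emptyset$. Moreover, two one-pass runs of the last window end within $\theta^{4\ell}$ of each other in total variation, whatever their initial laws. Both inequalities in (3) follow from the triangle inequality.

It remains to remove the factor $T$ when $\log|\mathcal W|\le cn/N$. Fix a block of the last window and a starting state. Given $S$, the probability of a flag is at most $q^2/n+V$, where $V$ is the flag probability averaged over all $q$-tuples of distinct samples. This is a U-statistic with a $[0,1]$-valued kernel and mean at most $\theta^4$.

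Hoeffding's inequality for U-statistics [12] states that $\mathbb P(V-\mathbb EV\ge y)\le e^{-2\lfloor n/q\rfloor y^2}$. Thus $V\le2\theta^4$ for all states and all blocks of the window, except with probability
$$\ell|\mathcal W|e^{-\theta^8n/q}\le\theta^\ell,$$
provided that $c_0$ is small. Also $q^2/n\le c_0\le\theta^4$. Given $S$, each hybrid is a Markov chain. Hence (12) can be replaced by
$$P^H(\mathcal F_A)\le\theta^\ell+(3\theta^4)^{\ell/2}\le\delta.$$
Using this bound in (13) removes $T$. ∎

## Appendix C. Proof of Theorem 4

In (a) and (b), $\mu$ is uniform on a set of size $4n^2$.

**(a)** Store the last $N$ samples. The state contains $Z_U$ with probability at least $1-(1-1/n)^N\ge N/(2n)$. It contains an independent sample with probability at most $N/(4n^2)$.

**(b)** Store the last $N$ samples and a set $\mathcal L$ of at most $n$ points, initially empty. Divide time into phases of $N$ steps. At the end of a phase, add its samples to $\mathcal L$ if at least one of them already belongs to $\mathcal L$, discarding points if necessary. Otherwise, replace $\mathcal L$ by the samples of the phase.

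Any $2N$ consecutive steps contain a full phase. On fresh data, this phase meets a given list with probability at most $1/4$. Two runs using the same fresh data therefore coalesce with probability at least $1/2$. This proves Assumption 3.

On the training set, the list contains only training points, so the size limit is never exceeded. Once it contains all training points, it does so forever. Consider any $n$ consecutive phases, and let $A_j$ be the set of indices read in the first halves of the first $j$ phases. The list becomes complete if $A_n=[n]$ and, for each $1\le j<n$, the second half of phase $j+1$ meets $A_j$.

Among the first $\lfloor n/4\rfloor$ first-half draws, the repeat indicators are dominated by independent Bernoulli$(1/4)$ variables. By the maximal inequality for running averages, with probability at least $1/2$ no initial segment has more than half repeats. On this event,
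$$|A_j|\ge\min(jN/4,\,n/10)\quad\text{for all }j.$$
Also $A_n=[n]$ except with probability $ne^{-N/2}$.

Given first halves with these properties, the second halves are independent. They all succeed with probability at least
$$(1-e^{-N/20})^n\prod_{j\ge1}\big(1-e^{-jN^2/(8n)}\big)\ge(1-n^{-2})^n\,e^{-14n/N^2}.$$
Here we used $-\sum_{j\ge1}\log(1-e^{-jx})\le\pi^2/(6x)$. Each group of $n$ phases thus completes the list with probability at least $\frac14e^{-14n/N^2}$, regardless of the past, and takes at most $n^2$ steps.

At the stated time, the list is complete with probability at least $1-e^{-3}$. An independent sample belongs to it with probability at most $1/(4n)$.

**(c)** Let $h=5\cdot4^n$. A sample is $z=(x,g_1,\dots,g_h)$ with independent components, where $x$ is uniform on $[n^2]$ and each $g_a$ is uniform on $\mathbb F_3^{n^2}$. The state $(w_1,\dots,w_h)$ starts at zero. On reading $z$, update
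$$w_a\leftarrow w_a+\zeta_ag_a+\zeta_a'e_x\qquad(a\le h).$$
Here $e_x$ is a coordinate vector, the $\zeta_a$ are new uniform signs, and the $\zeta_a'$ are new uniform elements of $\mathbb F_3$. One fresh sample makes the state uniform, so $\tau=1$.

By time $T$, every index has been read at least twice with probability $1-o(1)$. A sum of $j\ge2$ uniform signs vanishes in $\mathbb F_3$ with probability $\frac13(1+2(-1/2)^j)\ge1/4$. Given such indices, all the vectors $g_a$ cancel in register $a$ with probability at least $4^{-n}$, independently over $a$. This occurs in some register with probability at least $1-e^{-5}$.

Every such register is supported on the training values of $x$. The first one is nonzero at $x_U$ with probability $2/3$. Each register without full cancellation is uniform, and has support of size at most $n$ with probability at most $(2n^2+1)^n3^{-n^2}=o(1/h)$.

Consider the event that some register with support of size at most $n$ is nonzero at $x$. Its probability is at least $\frac23(1-e^{-5})-o(1)$ for $Z_U$ and is $o(1)$ for an independent sample.

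**(d)** Use the construction in (c) over $\mathbb F_2$, with one register and $\zeta=1$. After two epochs, every $g$ has been added twice and cancels. The register is nonzero at $x_U$ with probability $1/2$, and at an independent $x$ with probability at most $1/n$. ∎

## Appendix D. Proof of Theorem 5

Divide each round into $\ell$ blocks of $J$ steps. Define flags and resetting kernels as in Appendix B.3, now taking $\pi_j$ to be the one-pass law at the end of block $j$. A block that starts from the one-pass law and reads fresh data is flagged with probability at most $\varepsilon(J)$. Put $\delta=\sqrt{2^{-\ell}I_T'}$.

Consider the run in which every block of round $i$ is reset. Condition on the indices of the earlier rounds, the indices of round $i+1$, the index $U$, and the position of $U$ in round $i$, if any. Let $D$ consist of $U$ and the indices of rounds $i-1$ and $i+1$. The other positions of round $i$ are then free, and $n-|D|\ge2k\ell J$.

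Apply Lemma 1 with $r=2$ and $g=\ell-1$, followed by the inequalities of Pinsker and Jensen. At a cost of $\delta$ in total variation, we may replace the state at the start of round $i$ by a copy that is independent of $S$ given the earlier indices. The comparison includes $Z_U$ and all of round $i+1$.

Call the resulting experiment $Q$. Since rounds $i$ and $i+1$ read distinct samples, they read fresh data under $Q$. In particular, round $i+1$ starts from the one-pass law. Until its first flag, it agrees with its fully reset version, so it has a flag with probability at most $\ell\varepsilon(J)$.

The true round $i$ agrees with its reset version whenever it has no flag. Therefore
$$\mathbb P(\text{round }i\text{ has no flag and round }i+1\text{ has a flag})\le\ell\varepsilon(J)+\delta.$$
The first round has a flag with probability at most $\ell\varepsilon(J)$.

Now let $i=\lfloor T/(\ell J)\rfloor$. If $i\ge1$, round $i$ has a flag with probability at most $i\ell\varepsilon(J)+(i-1)\delta$. Hence
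$$\mathrm{TV}(P_{W_T,Z_U},Q_{W_T,Z_U})\le i\ell\varepsilon(J)+i\delta\le\mathcal E_T'.$$
If $i=0$, take $Q$ to be the true run. In both cases $Q_{W_T}=P_{\bar W_T}$, which proves the second claim.

For the first claim, condition on all indices and on $U$ under $Q$. The index $U$ is read in the last $2J$ steps with probability at most $2kJ/n$. If it is not read after the restart, the output is independent of $Z_U$.

In the remaining case, the block containing $U$ ends at a time $t\le T-J$. If a reset block follows, the output is again independent of $Z_U$. If not, the rest of the run is the one-pass chain started from $P_{\bar W_t}$. By data processing, $(W_T,Z_U)$ is then within $\varepsilon(J)$ of $P_{\bar W_T}\otimes\mu$. Altogether,
$$\Delta_T\le2kJ/n+\varepsilon(J)+2\mathcal E_T'.\qquad∎$$

## Appendix E. Proofs of the results in Section 4

### E.1 Proof of Corollary 1

Dissipativity gives a minimizer of $f(\cdot,z)$ of norm at most $\sqrt{b/m}$. Thus $\|\nabla f(w,z)\|\le M(\|w\|+\sqrt{b/m})$, as in [8], and $m\le M$. The step size condition gives $\eta M\le1/2$ and
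$$\|w-\eta\nabla F(w,B)\|^2\le(1-\eta m)\|w\|^2+3\eta b.$$
The ball of radius $R$ is therefore invariant.

Given $S$ and the mini-batches, each update has a $2$-Lipschitz inverse. The conditional density of $W_t$ relative to the uniform law on the ball is thus at most $2^{td}(R/s)^d$. The conditional MI is at most the expected KL divergence from this uniform law, which gives the bound on $I_T'$. Since the indices are independent of $S$, we have $I_T\le I_T'$. Now apply (4). ∎

### E.2 Proof of Corollary 2

Each noise coordinate has a unimodal density bounded by one. Consequently,
$$\mathrm{TV}(P_{a+\sigma\xi},P_{\sigma\xi})\le\|a\|_1/\sigma\le\sqrt d\,\|a\|/\sigma.$$
Couple two one-pass runs optimally at time $j\tau_1$, and give them the same next mini-batch. The gradient step is $2$-Lipschitz. By (5), their total variation distance after this step is at most $2^{2-j}R\sqrt d/\sigma$. Assumption 3 therefore holds with
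$$\tau=1+\tau_1\lceil\log_2(8R\sqrt d/\sigma)\rceil.$$

Before projection, an iterate is a vector of norm at most $2R$ plus independent noise $\sigma\xi$. The differential entropy of $\xi$ is nonnegative. The Gaussian maximum entropy bound gives
$$I_T\le\frac d2\log\big(2\pi e(1+4R^2/\sigma^2)\big)\le d\log(10R/\sigma).$$
The bound on $\Delta_T$ follows from (4).

For the last statement, give two one-pass runs the same mini-batches and noise. Projection is nonexpansive, so each step multiplies their mean squared distance by at most $1-2\eta\lambda+\eta^2M^2\le1-\eta\lambda$. This implies (5). ∎

### E.3 Proof of Theorem 6

Put $\alpha=G\sqrt{\beta\eta/2}$. We may assume that $\alpha>0$, and the hypothesis gives $p\alpha\le1$. Let $\bar{\mathbb E}$ denote expectation when the one-pass trajectory and $S$ are independent.

For a stretch of $j\le J$ steps, let $\Xi$ be the likelihood ratio of the multi-pass transitions given $S$ to the one-pass transitions. We first show that
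$$\bar{\mathbb E}\,\Xi^p\le\exp(Cp^2j\alpha^2/n).\tag{14}$$
The same argument applies with $p$ replaced by $2$.

**Moments of the likelihood ratio.** Fix the current state $w$. After centering and rescaling the next iterate, a mini-batch $B$ produces the law $\mathcal N(a_B,\mathbf I_d)$, where
$$a_B=\sqrt{\beta\eta/2}\,\big(\mathbb E_Z\nabla f(w,Z)-\nabla F(w,B)\big),\qquad\|a_B\|\le\alpha.$$
Its density relative to the standard Gaussian law $\gamma$ is $e^{a_B\cdot x-\|a_B\|^2/2}$. Let $\Lambda_S$ be the average of this density over $B$, and let $\bar\Lambda=\mathbb E_S\Lambda_S$. These are the multi-pass and one-pass transition densities.

Jensen's inequality gives $\bar\Lambda\ge e^{-\alpha^2/2}$. Also $\|\Lambda_S\|_{L^u(\gamma)}\le e^{u\alpha^2/2}$ for every $u\ge1$. Put
$$\varrho=\Lambda_S/\bar\Lambda,\qquad\psi(w,S)=\|\Lambda_S-\bar\Lambda\|_{L^4(\gamma)}.$$
Taylor's theorem gives
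$$\varrho^{2p}\le1+2p(\varrho-1)+2p^2(\varrho-1)^2(1\vee\varrho)^{2p-2}.$$
Since $p\alpha\le1$, the preceding estimates imply $\|\bar\Lambda^{-1}(1\vee\varrho)^{2p-2}\|_{L^2(\gamma)}\le C$. Integrating against $\bar\Lambda\,\mathrm d\gamma$ and using the Cauchy–Schwarz inequality, we obtain
$$\int\varrho^{2p}\bar\Lambda\,\mathrm d\gamma\le\exp(C_1p^2\psi^2)\tag{15}$$
for a universal constant $C_1$.

The map $a\mapsto e^{a\cdot x-\|a\|^2/2}$ is $C$-Lipschitz from the unit ball to $L^4(\gamma)$, by differentiation and Hölder's inequality. Replacing one sample affects a fraction $k/n$ of the mini-batches and changes each affected $a_B$ by at most $\alpha/k$. It therefore changes $\Lambda_S$ by at most $C\alpha/n$ in $L^4(\gamma)$.

Pinelis' inequality [20, Theorem 3.5] states that an $L^4$-valued martingale started at zero, with increments of norm at most $b_i$, has final norm at least $y$ with probability at most $2\exp(-y^2/(6\sum_ib_i^2))$. Applied to the Doob martingale of $\Lambda_S-\bar\Lambda$, it yields
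$$\mathbb E_S\,e^{\lambda\psi(w,S)^2}\le e^{C\lambda\alpha^2/n}\qquad(0\le\lambda\le c_1n/\alpha^2),\tag{16}$$
with $c_1$ universal.

Write $\psi_t=\psi(\bar W_t,S)$, and let sums run over the stretch. Iterating (15) gives $\bar{\mathbb E}[\Xi^{2p}e^{-C_1p^2\sum_t\psi_t^2}]\le1$. The inequalities of Cauchy–Schwarz and Jensen then give
$$(\bar{\mathbb E}\,\Xi^p)^2\le\bar{\mathbb E}\,e^{C_1p^2\sum_t\psi_t^2}\le\frac1j\sum_t\bar{\mathbb E}\,e^{C_1p^2j\psi_t^2}.$$
Together with (16), this proves (14). For sufficiently small $c$, we conclude that
$$\bar{\mathbb E}\,\Xi^p\le2,\qquad\bar{\mathbb E}(\Xi-1)^2\le Cj\alpha^2/n.\tag{17}$$

**Iteration over time.** Split the run into $h=\lceil T/J\rceil$ stretches. All have length $J$, except that the first may be shorter. Let $X_i$ be the one-pass state after stretch $i$. All norms below are taken under $\bar{\mathbb E}$.

Starting from $u_0=1$, define
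$$\hat u_i=\bar{\mathbb E}[u_{i-1}\Xi_i\mid X_i,S],\qquad u_i=\hat u_i\wedge2,\qquad m_i=\bar{\mathbb E}[u_i\mid S].$$
Without truncation, this recursion gives the joint density of the multi-pass state and $S$ relative to $P_{X_i}\otimes\mu^n$. Hence $\hat u_i$ is at most that density, and $m_i\le1$.

Decompose $\hat u_i=m_{i-1}+e_i+g_i$, where
$$e_i=\bar{\mathbb E}[u_{i-1}\mid X_i,S]-m_{i-1},\qquad g_i=\bar{\mathbb E}[u_{i-1}(\Xi_i-1)\mid X_i,S].$$
We have $e_1=0$. For $i>1$, the bound $0\le u_{i-1}\le2$ and the definition of $\varepsilon(J)$ give $\|e_i\|_1\le2\varepsilon(J)$. By Jensen's inequality and (17), the mass removed at stage $i$ is at most
$$\|e_i\|_1+\bar{\mathbb E}(g_i-1)_+\le2\varepsilon(J)+2\bar{\mathbb E}(\Xi_i-3/2)_+\le2\varepsilon(J)+6(2/3)^p=:\delta.$$

Let $u$ be the true density at time $T$. Both $\|u-\hat u_h\|_1$ and $\|1-m_{h-1}\|_1$ equal the mass removed before the last stretch. Therefore
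$$\|u-1-g_h\|_1\le2h\delta,\qquad\|g_h\|_2\le2\|\Xi_h-1\|_2\le C\alpha\sqrt{(T\wedge J)/n}.$$

Finally, define $\Pi_av=\bar{\mathbb E}[v\mid X_h,Z_a]-\bar{\mathbb E}[v\mid X_h]$ for $a\in[n]$. These are mutually orthogonal projections in $L^2$. They annihilate constants and have norm at most two in $L^1$. It follows that
$$2\Delta_T\le\frac1n\sum_{a=1}^n\|\Pi_au\|_1\le4h\delta+\frac{\|g_h\|_2}{\sqrt n}.$$
Substituting the bounds on $\delta$ and $\|g_h\|_2$ completes the proof. ∎
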